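# The Worst-Case Price of Database Privacy in PIR with Partially-Replicated Common Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric private information retrieval (SPIR) adds database privacy to private information retrieval (PIR), and requires the servers to share common randomness. We determine how the worst-case extra download depends on the number $t$ of servers that may hold each randomness variable. The storage pattern is arbitrary, up to $T$ servers collude, there is one round, and the user follows the protocol.

Consider any PIR scheme with linear decoding that downloads $D$ symbols per desired symbol. For $2\le t\le T+1$, we convert it into an SPIR scheme with download at most $D+(2T+2)D^{1/t}$, provided that there are at least $2TD^{1/t}$ servers. For $t\ge T+2$ and at least $t-1$ servers, the overhead is at most $\frac{t-1}{t-1-T}$, independently of $D$.

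We prove converses, valid for all schemes, on unreplicated storage. They show that every exponent $1/t$ and the threshold $t=T+2$ are optimal in the worst case. Without collusion, the worst-case overhead is of order $\sqrt D$ for $t=2$, and converges to exactly $\frac{t-1}{t-2}$ for every $t\ge3$.

For graph-based storage without collusion, pairwise randomness therefore attains the best linearly decodable PIR rate as $D\to\infty$. With $t=4$, the optimal SPIR download of every graph is within $2$ of its optimal PIR download, with no linearity assumption. In contrast, restricting pairwise randomness to the edges of a long path asymptotically halves its capacity.

## 1 Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ servers and hides its index from them. The capacity, which is the largest ratio of desired to downloaded symbols, is known when every server stores every message [2]. A later line of work considers partial replication, in particular graphs whose vertices are servers and whose edges are messages [6]–[11]. There the download per desired symbol grows with the system. It is $N/2$ on a path [10], $(N+1)/2$ on a cycle [7], and $\Theta(\sqrt N)$ on a star [8].

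Symmetric PIR (SPIR) also forbids the user from learning anything about the other messages. Gertner et al. [3] showed that this is impossible unless the servers share randomness. The classical capacity results [4], [5] give one secret to all servers. In a large system this is a strong assumption, as keys are more easily established between pairs or small groups.

Meel and Ulukus [12] studied two placements of the randomness on graphs. In the first, each key is replicated along an edge. Under a strengthened database privacy constraint, they obtain capacity $1/N$ for paths and regular graphs. They also convert PIR schemes having a *symmetric retrieval property* into SPIR schemes with twice the download. In the second, all servers hold all the randomness, and the same class of PIR schemes is converted at an additive cost of $\frac{N}{2(N-1)}$. They close by asking how the replication of the randomness interacts with that of the messages. Their two settings differ in the number of copies of a key, in the location of the copies, and in the privacy constraint. It is therefore not clear which of these causes the gap.

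In this work, we allow each key to be held by any $t$ servers, and ask how much download database privacy adds to PIR. We answer this up to constant factors, in the worst case over storage patterns, for all fixed $t$ and collusion levels $T$. Let $D$ be the optimal download of PIR with linear decoding, and assume $D\le N$. The worst-case overhead decreases through the orders
$$D^{1/2},\ D^{1/3},\ \ldots,\ D^{1/(T+1)}$$
as $t$ increases from $2$ to $T+1$. It is bounded from $t=T+2$ onwards. For $T=1$, we find its exact limit $\frac{t-1}{t-2}$ for every $t\ge 3$.

The schemes apply to all storage patterns with enough servers. The matching converses are proved on unreplicated storage and allow arbitrary non-linear schemes. On graphs, our results show that having only two copies of each key does not explain the loss in [12]. On a path, the location of the keys already forces that loss. On a complete graph, it comes from the strengthened privacy constraint.

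Several ingredients are known. Padding the database and obtaining the pad from auxiliary servers goes back to [3], [16], and Theorem 2 is a download-oriented version of that idea. Lemma 1 is the colluding SPIR scheme of [5], applied to a linear function. Hiding coefficients with random codewords is standard in coded PIR [18]. Groupwise keys and zero-sum masks are used in secure aggregation [13], [14], where hidden coefficients have also been studied [15]. Our converses use random sampling in the spirit of Katz and Trevisan [17], and Shearer-type counting [19]. The main new parts are the coding of PIR answers across groups of helper servers, and the two converses.

Section 2 gives the model and Section 3 states the results. Sections 4 and 5 contain the schemes and the converses. Section 6 treats graph-replicated randomness on paths, and Section 7 concludes.

## 2 System Model

There are $K\ge2$ independent messages $W_1,\ldots,W_K$, each uniform on $\mathbb F_q^L$. Entropies are in $q$-ary units. A *storage pattern* on $N$ servers is a list $G=(E_1,\ldots,E_K)$ of non-empty subsets of $[N]$, and $W_k$ is stored at the servers in $E_k$. A server may store no message. Graphs and multigraphs are the patterns with $|E_k|=2$ for all $k$.

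*Common Randomness:* For every non-empty $S\subseteq[N]$ with $|S|\le t$, the servers in $S$ hold a key $R_S$ from an arbitrary finite alphabet. The keys are mutually independent, independent of the messages, and unknown to the user. We call this *$t$-replicated randomness*. We write $R_{\mathcal S}=(R_S:S\in\mathcal S)$ for a family $\mathcal S$, and $\mathcal R$ for all the keys. The case $t\ge N$ is the fully-replicated setting of [12]. The randomness is *graph-replicated* if keys exist only on edges and on single servers.

The user has private randomness $\mathcal Q$, independent of the messages and keys. To retrieve $W_k$, it sends server $n$ a query $Q_n^{[k]}$, which is a function of $\mathcal Q$. The server returns $A_n^{[k]}$, a function of its query, messages and keys. A set of servers as a subscript denotes the corresponding tuple. For a given $T\ge1$, we require the following for all $k$.

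*User Privacy:*
$$Q_U^{[k]}\sim Q_U^{[1]}\qquad\text{for all }U\subseteq[N],\ |U|\le T. \tag{1}$$

*Reliability:*
$$H(W_k\mid A_{1:N}^{[k]},\mathcal Q)=0. \tag{2}$$

*Database Privacy:*
$$I(W_{\overline k};A_{1:N}^{[k]}\mid\mathcal Q)=0. \tag{3}$$

Here $W_{\overline k}$ denotes all messages other than $W_k$. Condition (3) is the standard one of [4]. A PIR scheme uses no keys and satisfies (1) and (2).

*Download Cost:* The cost of a scheme is $\frac1L\sum_nH(A_n^{[k]}\mid\mathcal Q)$, which does not depend on $k$. Upload and key sizes are not counted. Our results also hold with $H(A_n^{[k]})$ in this definition, as in [12]. Indeed, the converses bound the smaller quantity, and the schemes are bounded by counting the symbols they send or add.

Let $D_t(G)$ be the infimum of the costs of SPIR schemes with $t$-replicated randomness, over all $q$ and $L$. Define $D_{\rm GR}(G)$ for graph-replicated randomness, and $D_{\rm PIR}(G)$ for PIR, in the same way. The capacities are the reciprocals of these costs. Fixing the keys to their best realization shows that $D_{\rm PIR}(G)\le D_t(G)$.

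**Definition 1.** A PIR scheme is *linearly decodable* if $A_n^{[k]}\in\mathbb F_q^{d_n}$ for fixed lengths $d_n$, and
$$W_k=\sum_{n=1}^NC_nA_n^{[k]} \tag{4}$$
for matrices $C_n$ that may depend on $k$ and $\mathcal Q$. We write $D_{\rm lin}(G)$ for the infimum of $\frac1L\sum_nd_n$ over such schemes.

**Remark 1.** Fixed lengths are no restriction when $\mathcal Q$ is uniform on a finite set. Use every realization of $\mathcal Q$ once, in uniformly random order, on separate parts of longer messages. By (1), any $T$ servers see a random ordering of a multiset that does not depend on $k$. The total answer lengths are then fixed, and the average download is unchanged.

**Remark 2.** If $|E_\ell|\ge T+1$ for all $\ell$, then $D_{\rm lin}(G)\le N$. The user splits the indicator of $\ell=k$ into random additive shares among the servers in $E_\ell$. Each server returns the resulting combination of its messages, and the user adds the answers. For $T=1$ this covers all graphs and multigraphs.

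## 3 Main Results

We begin with achievability.

**Theorem 1.** *Let $G$ be any storage pattern on $N$ servers, and let $D=D_{\rm lin}(G)$.*

*(a) Suppose $2\le t\le T+1$. For every integer $m$ with $T<m\le N$,*
$$D_t(G)\le\frac{\binom m{t-1}}{\binom m{t-1}-\binom T{t-1}}\,D+m. \tag{5}$$
*In particular, if $N\ge 2TD^{1/t}$, then $D_t(G)\le D+(2T+2)D^{1/t}$.*

*(b) Suppose $T+2\le t\le N+1$. Then*
$$D_t(G)\le D+\frac{t-1}{t-1-T}. \tag{6}$$

With more copies of each key, linear decoding is not needed.

**Theorem 2.** *Suppose every message is stored at no more than $r$ servers. If $T<m\le N$ and $t\ge\min\{r+m,N\}$, then*
$$D_t(G)\le D_{\rm PIR}(G)+\frac m{m-T}. \tag{7}$$

For $N\ge K$, let $\mathbb U_{K,N}$ be the unreplicated pattern $E_k=\{k\}$. Its last $N-K$ servers store no message, but may hold keys and send answers.

**Theorem 3.** *We have $D_{\rm PIR}(\mathbb U_{K,N})=D_{\rm lin}(\mathbb U_{K,N})=K$. For every $N\ge K$:*

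*(a) If $2\le t\le T+1$, then*
$$D_t(\mathbb U_{K,N})\ge K+\frac{K^{1/t}}{2t}. \tag{8}$$

*(b) For all $t\ge2$ and $T\ge1$,*
$$D_t(\mathbb U_{K,N})\ge K+\left(\frac{t-2}{t-1}+\frac2{\sqrt K}\right)^{-1}. \tag{9}$$

Define the *worst-case price of database privacy* by
$$\Delta_{t,T}(N)=\sup\{D_t(G)-D_{\rm lin}(G):\ G\text{ has }N\text{ servers and }D_{\rm lin}(G)\le N\}.$$
The supremum includes $\mathbb U_{N,N}$ and all patterns in Remark 2. Theorems 1 and 3 immediately give our main conclusion.

**Corollary 1.** *Fix $t\ge2$ and $T\ge1$, and let $N\to\infty$. If $t\le T+1$, then*
$$\Delta_{t,T}(N)=\Theta(N^{1/t}).$$
*If $t\ge T+2$, then*
$$\frac{t-1}{t-2}-o(1)\le\Delta_{t,T}(N)\le\frac{t-1}{t-1-T}.$$
*In particular, $\Delta_{2,1}(N)=\Theta(\sqrt N)$, and $\Delta_{t,1}(N)\to\frac{t-1}{t-2}$ for every $t\ge3$.*

**Remark 3.** Bound (8) also holds when the $E_k$ are disjoint sets of size $r$ and $T\ge r(t-1)$. To see this, merge each $E_k$ into one server. The cost does not increase, each key has at most $t$ holders, and (1) holds for any $t-1$ merged servers. The PIR cost is again $K$. For $r=2$, this pattern is a matching.

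We next specialize to the storage model of [12].

**Corollary 2.** *Let $T=1$, and let $G$ be any graph or multigraph with $N\ge3$ vertices. Then*
$$D_2(G)\le D_{\rm lin}(G)+2\sqrt{D_{\rm lin}(G)}+2,$$
$$D_3(G)\le D_{\rm lin}(G)+2,\qquad D_4(G)\le D_{\rm PIR}(G)+2.$$

The first bound is (5) with $m=\lceil\sqrt{D_{\rm lin}(G)}\,\rceil+1$, which is at most $N$ by Remark 2. The second is (6), and the third is (7) with $m=2$. Table 1 lists some consequences.

| Graph | Linearly decodable PIR | SPIR, keys on edges [12] | SPIR, keys on any pairs |
|---|---|---|---|
| Path $\mathbb P_N$ | $N/2$ [10] | $N$ | $N/2+O(\sqrt N)$ |
| Cycle $\mathbb C_N$ | $(N+1)/2$ [7] | $N$ | $N/2+O(\sqrt N)$ |
| Complete $\mathbb K_N$ | $(3/4+o(1))N$ [11] | $N$ | $(3/4+o(1))N$ |
| Star $\mathbb S_N$ | $O(\sqrt N)$ [8], [9] | $N$ | $O(\sqrt N)$ |

*Table 1: Achievable download costs for $T=1$. The last column is new and satisfies (3). The schemes of [12] in the third column also satisfy a stronger constraint.*

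**Remark 4.** On $\mathbb K_N$ every pair is an edge, so our scheme uses only graph-replicated randomness. Its rate is at least $(\frac43-o(1))\frac1N$. The capacity $\frac1N$ in [12] refers to a constraint that protects an undesired message even after the keys of all other edges are revealed. Hence the two privacy constraints give different capacities.

On a path, the location of the keys matters even under (3).

**Theorem 4.** *For $T=1$ and $N\ge3$, we have $N-1\le D_{\rm GR}(\mathbb P_N)\le N$. Consequently, $D_{\rm GR}(\mathbb P_N)/D_2(\mathbb P_N)\to2$.*

## 4 SPIR Schemes from PIR Schemes

Running a PIR scheme on $s$ independent parts of the messages, with the same queries, multiplies all lengths by $s$. We may also identify $s$-tuples with elements of $\mathbb F_{q^s}$, which preserves (4). We therefore assume that $q$ is large and that all lengths are divisible by the integers we need.

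We use one standard property of MDS codes. In a uniformly random element of a coset of a linear MDS code of dimension $b$, any $b$ coordinates are independent and uniform.

The servers $1,\ldots,m$ are called *helpers*. They also play their usual part in the PIR scheme.

### 4.1 The Case $t\le T+1$

The servers pad their PIR answers, and the helpers remove the pads from the sum (4) only. The difficulty is that the decoding matrices depend on $k$, while all helpers holding a given pad may collude. We add a little redundancy to the answers, so that the user can randomize the decoding matrices.

**Example 1.** Let $T=1$, $t=2$ and $m=3$. Suppose that a server has PIR symbols $a_1,a_2$, with decoding columns $c_1,c_2\in\mathbb F_q^L$. It shares a pad $z_h$ with helper $h$, and sends
$$a_1+z_1,\qquad a_2+z_2,\qquad -a_1-a_2+z_3.$$
The user picks a uniform $\rho\in\mathbb F_q^L$ and weights these symbols by $c_1+\rho$, $c_2+\rho$ and $\rho$. The data part of the weighted sum is still $c_1a_1+c_2a_2$. To cancel $z_h$, helper $h$ needs only the $h$th weight, which is uniform.

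We now prove Theorem 1(a). Put $g=\binom m{t-1}$ and $b=\binom T{t-1}$, so that $1\le b<g$. Index the coordinates of $\mathbb F_q^g$ by the $(t-1)$-subsets $U$ of $[m]$, which we call *groups*. Let the columns of $M\in\mathbb F_q^{g\times(g-b)}$ generate a Reed–Solomon code. The left kernel of $M$ is an MDS code of dimension $b$.

Take a linearly decodable PIR scheme that downloads $D'L$ symbols. Cut its answers into blocks $a_1,\ldots,a_J\in\mathbb F_q^{g-b}$, where block $j$ comes from a single server $n(j)$. Then $J(g-b)=D'L$, and (4) takes the form $W_k=\sum_jC_ja_j$ with $C_j\in\mathbb F_q^{L\times(g-b)}$.

*Common Randomness Assignment:* For each block $j$ and group $U$, the servers in $\{n(j)\}\cup U$ share a uniform symbol $z_{j,U}$. Let $z_j=(z_{j,U})_U$. For $1\le h<m$, helpers $h$ and $h+1$ share a uniform $v_h\in\mathbb F_q^L$, and we set $v_0=v_m=0$. These variables are independent, and each has at most $t$ holders.

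*Query Generation:* The user sends the PIR queries. Independently for each $j$, it picks $\widehat C_j\in\mathbb F_q^{L\times g}$ uniformly subject to $\widehat C_jM=C_j$. It splits each column of $\widehat C_j$ into uniformly random additive shares,
$$\widehat C_{j,U}=\sum_{h\in U}c_{j,U,h},$$
and sends $c_{j,U,h}$ to helper $h$.

*Answer Generation:* Server $n(j)$ returns $y_j=Ma_j+z_j$. Helper $h$ also returns
$$B_h=\sum_j\sum_{U\ni h}c_{j,U,h}\,z_{j,U}+v_h-v_{h-1}.$$

*Reliability:* We have $\sum_hB_h=\sum_j\widehat C_jz_j$. Therefore
$$\sum_j\widehat C_jy_j-\sum_hB_h=\sum_jC_ja_j=W_k. \tag{10}$$

*User Privacy:* Fix a set of at most $T$ servers, and condition on the randomness of the PIR scheme. At most $b$ groups lie inside this set. The rows of the matrices $\widehat C_j$ are independent and uniform on cosets of an MDS code of dimension $b$. Hence the columns of these groups, and all their shares, are independent and uniform. For every other group the set misses a share, so the shares it sees are uniform and independent of the rest. Thus the new queries seen by the set are uniform and independent of its PIR queries. Condition (1) now follows from the privacy of the PIR scheme.

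*Database Privacy:* Fix the user's randomness and all messages. The vector $y=(y_j)_j$ is uniform because of the pads. Given $y$, the differences $v_h-v_{h-1}$ make $B=(B_h)_h$ uniform subject to its sum. Thus $(y,B)$ is uniform on the solutions of (10). This distribution depends on the messages only through $W_k$, which gives (3).

The scheme downloads $Jg+mL=\big(\frac g{g-b}D'+m\big)L$ symbols. Letting $D'\to D$ proves (5).

For the last claim, take $m=\lceil2TD^{1/t}\rceil\le N$. Since $D\ge1$,
$$\frac gb\ge\left(\frac mT\right)^{t-1}\ge2D^{(t-1)/t}\ge2.$$
The overhead in (5) is therefore
$$\frac{bD}{g-b}+m\le\frac{2bD}g+m\le D^{1/t}+2TD^{1/t}+1\le(2T+2)D^{1/t}.\qquad\blacksquare$$

### 4.2 Bounded Overhead

When more than $T$ helpers hold the same pads, no redundancy is needed.

**Lemma 1.** *Let $m>T$ helpers all hold $z\in\mathbb F_q^d$ and share one further independent key. Let $\ell=L/(m-T)$. There is a fixed matrix $P\in\mathbb F_q^{L\times m\ell}$ with the following property. For any $C\in\mathbb F_q^{L\times d}$, the user can query the helpers so that:*

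1. *any $T$ of the queries are independent and uniform;*
2. *each helper returns $\ell$ symbols, and given $z$ and the queries, the answer vector $B$ is uniform on $\{B:PB=Cz\}$.*

**Proof:** Let $P_0$ be a parity-check matrix of an $[m,T]$ Reed–Solomon code, and let $P=P_0\otimes I_\ell$. The user picks $\widehat C\in\mathbb F_q^{m\ell\times d}$ uniformly subject to $P\widehat C=C$. It sends the $h$th block of $\ell$ rows to helper $h$. Property 1 is the MDS property. The additional key $v$ is uniform on $\ker P$, and helper $h$ returns the $h$th block of $B=\widehat Cz+v$. This gives property 2. $\blacksquare$

**Proof of Theorem 1(b):** Take $m=t-1$. Server $n$ shares a uniform $z_n\in\mathbb F_q^{d_n}$ with all helpers, and returns its PIR answer plus $z_n$. Let $y$ and $z$ be the stacked answers and pads. Apply Lemma 1 with $C=[C_1,\ldots,C_N]$. Then $W_k=Cy-PB$.

User privacy follows from property 1 and the privacy of the PIR scheme. Given the messages and the user's randomness, $(y,B)$ is uniform on the solutions of $Cy-PB=W_k$, which proves (3). The extra download is $mL/(m-T)$. $\blacksquare$

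**Proof of Theorem 2:** For each $i\in[K]$, the servers in $E_i\cup[m]$ share a uniform $z_i\in\mathbb F_q^L$. Run the PIR scheme on $W_i'=W_i+z_i$, $i\in[K]$. These are independent uniform messages, so the cost is unchanged and the user obtains $W_k'$. Apply Lemma 1 with the matrix $C$ that selects $z_k$. The user recovers $W_k=W_k'-PB$, and user privacy follows as before.

Now fix the messages and the user's randomness. The vector $W'$ is uniform and determines the PIR answers. Given $W'$, the vector $B$ is uniform on $\{B:PB=W_k'-W_k\}$. The law of all answers thus depends on the messages only through $W_k$, and (3) holds. $\blacksquare$

## 5 Converse Proofs

Fix an SPIR scheme on $\mathbb U_{K,N}$ with cost $D$. **In this section and the next, all entropies and mutual informations are conditioned on $\mathcal Q$.** We omit this conditioning, and state the desired index in words.

We use two facts repeatedly.

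- **(F1)** An information quantity that involves only messages, keys and the answers of at most $T$ servers does not depend on the desired index. Indeed, it is the expectation of a fixed function of the queries to those servers, so (1) applies.
- **(F2)** For disjoint families of keys, $I(R_{\mathcal S};A_U\mid R_{\mathcal C})\le I(R_{\mathcal S};A_U\mid R_{\mathcal C},R_{\mathcal C'})$. This holds because the keys are independent.

Define
$$s_n=I(\mathcal R;A_n),\qquad\sigma=\sum_{n=1}^Ns_n.$$
By (F1), these do not depend on the index. The first lemma shows that all information about the keys is paid for by the overhead.

**Lemma 2.** *We have $\sigma\le(D-K)L$. For disjoint sets of servers $U,U'$, any families $\mathcal S,\mathcal C$, and any index,*
$$I(R_{\mathcal S};A_U\mid R_{\mathcal C},A_{U'})\le\sum_{n\in U}s_n. \tag{11}$$

**Proof:** Take index $k$. Given $\mathcal R$ and $W_{\overline k}$, all answers except $A_k$ are fixed. Reliability then gives $H(A_k\mid\mathcal R)\ge L$. By (F1), this holds for every index. Hence
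$$\sigma=DL-\sum_nH(A_n\mid\mathcal R)\le(D-K)L.$$

Given $\mathcal R$, the answers are independent, since the servers store disjoint sets of messages. The left side of (11) is therefore at most
$$H(A_U)-H(A_U\mid\mathcal R,A_{U'})\le\sum_{n\in U}\big(H(A_n)-H(A_n\mid\mathcal R)\big).\qquad\blacksquare$$

This proof did not use database privacy, so $D_{\rm PIR}(\mathbb U_{K,N})\ge K$. Downloading all messages attains $K$ with linear decoding. This proves the first claim of Theorem 3.

Let $\mathcal S_k$ be the family of key sets that contain server $k$. The next lemma shows that the other servers must reveal $L$ symbols about these keys.

**Lemma 3.** *For index $k$,*
$$L\le I(R_{\mathcal S_k};A_{[N]\setminus\{k\}}). \tag{12}$$
*In particular, $\sigma\ge L$.*

**Proof:** For any other index, (3) gives $I(W_k;A_k)=0$. By (F1), this also holds for index $k$. Write $A'=A_{[N]\setminus\{k\}}$. Then
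$$L=I(W_k;A'\mid A_k)\le I(W_k,R_{\mathcal S_k};A')=I(R_{\mathcal S_k};A').$$
The inequality holds because $A_k$ is a function of $(W_k,R_{\mathcal S_k})$. The last equality holds because $W_k$ is independent of $(R_{\mathcal S_k},A')$. Finally, (11) gives $\sigma\ge L$. $\blacksquare$

Both converses discard the answers of a small random set of servers. By (11), this changes (12) only slightly. The keys of the discarded servers then act as noise, which hides $R_{\mathcal S_k}$ for most $k$.

### 5.1 Proof of Theorem 3(a)

Let $p>0$ satisfy $(t-1)p\le1$. For the analysis only, give each server an independent label. The label equals each of $1,\ldots,t-1$ with probability $p$, and equals $0$ otherwise. Let $X_v$ be the set of servers with label at least $v$, so that
$$X_1\supseteq X_2\supseteq\cdots\supseteq X_t=\emptyset.$$
Information quantities below are computed for a fixed labeling, and $\mathbb E$ denotes the average over labelings.

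For $V\subseteq[N]$ of size $v\in\{2,\ldots,t\}$, partition the key sets into
$$\Sigma_V=\{S:V\subseteq S\subseteq V\cup X_v\},\qquad\Omega_V=\{S:S\subseteq V\cup X_{v-1},\ V\not\subseteq S\},$$
and the family $\Gamma_V$ of all remaining sets. We regard $\Sigma_V$ as signal and $\Omega_V$ as noise. Using the fixed index $1$, define
$$e(V)=I\big(R_{\Sigma_V};A_V^{[1]}\mid R_{\Gamma_V}\big).$$

**Lemma 4.** *For every labeling and every $k\in[K]$,*
$$L\le\sum_{n\in X_1}s_n+\sum_{V\ni k,\ 2\le|V|\le t}e(V). \tag{13}$$

**Proof:** Take index $k$, and let $Y=[N]\setminus(X_1\cup\{k\})$. By (11) and (12),
$$L\le\sum_{n\in X_1}s_n+I(R_{\mathcal S_k};A_Y). \tag{14}$$

For $S\in\mathcal S_k$, let $V_v(S)=\{k\}\cup(S\setminus X_v)$. These sets increase with $v$. The *level* of $S$ is the least $v\in[t]$ with $|V_v(S)|\le v$, which exists because $|S|\le t$. The *kernel* of $S$ is $V_v(S)$ for this $v$. By minimality, the size of the kernel equals the level.

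Let $\mathcal K_V$ consist of the sets in $\mathcal S_k$ with kernel $V$. List the kernels in order of non-increasing size, and let $\mathcal P_V$ be the union of the classes before $\mathcal K_V$. By the chain rule,
$$I(R_{\mathcal S_k};A_Y)=\sum_VI(R_{\mathcal K_V};A_Y\mid R_{\mathcal P_V}). \tag{15}$$
The term $V=\{k\}$ is zero, because no server in $Y$ holds a key with this kernel.

Let $|V|=v\ge2$. By definition, $\mathcal K_V\subseteq\Sigma_V$. We claim that $\mathcal P_V\subseteq\Gamma_V$. Every set in $\mathcal P_V$ contains $k$, has level at least $v$, and has a kernel other than $V$. On the other hand, let $S\ni k$.

- If $S\in\Sigma_V$, then $V_v(S)\subseteq V$. So $S$ has level less than $v$, or has kernel $V$.
- If $S\in\Omega_V$, then $V_{v-1}(S)\subseteq S\cap V\subsetneq V$. So $S$ has level less than $v$.

This proves the claim. It follows that
$$
\begin{aligned}
I(R_{\mathcal K_V};A_Y\mid R_{\mathcal P_V})
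&\le I(R_{\Sigma_V};A_Y\mid R_{\Gamma_V})\\
&=I(R_{\Sigma_V};A_{Y\cap V}\mid R_{\Gamma_V})\\
&\le I(R_{\Sigma_V};A_{V\setminus\{k\}}\mid R_{\Gamma_V}).
\end{aligned}
$$
The first step uses $\mathcal K_V\subseteq\Sigma_V$ and (F2). For the second, every set in $\Sigma_V\cup\Omega_V$ lies inside $V\cup X_1$. The answers of $Y\setminus V$ are thus functions of $R_{\Gamma_V}$ and the messages at those servers. These messages are independent of $(\mathcal R,A_{Y\cap V})$.

The last expression involves at most $t-1\le T$ servers. By (F1), we may evaluate it for index $1$, where it is at most $e(V)$. Substituting into (15) and (14) completes the proof. $\blacksquare$

**Lemma 5.** *For $2\le v\le t$,*
$$\sum_{|V|=v}\mathbb E\,e(V)\le\sigma p^{1-v}. \tag{16}$$

**Proof:** Take index $1$, and let $B=X_{v-1}\setminus X_v$. For a $v$-subset $V$ of $B$,
$$\Sigma_V=\{S\subseteq X_{v-1}:S\cap B=V\}.$$
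These families are pairwise disjoint. They are also disjoint from
$$\Gamma=\{S:S\not\subseteq X_{v-1}\ \text{ or }\ |S\cap B|>v\}.$$
Moreover, $\Gamma_V\subseteq\Gamma$, since a set of $\Gamma_V$ that lies in $X_{v-1}$ satisfies $S\cap B\supsetneq V$.

Order the $v$-subsets of $B$ arbitrarily. By (F2), the chain rule and (11),
$$
\sum_{V\subseteq B,\,|V|=v}e(V)\le\sum_{V\subseteq B,\,|V|=v}I\big(R_{\Sigma_V};A_B\mid R_\Gamma,(R_{\Sigma_{V'}})_{V'<V}\big)\le\sum_{n\in B}s_n. \tag{17}
$$

For a fixed $V\subseteq[N]$, the sets $V\cup X_v$ and $V\cup X_{v-1}$ depend only on the labels outside $V$. Hence $e(V)$ is independent of the event $V\subseteq B$, which has probability $p^v$. Taking expectations in (17) gives $p^v\sum_{|V|=v}\mathbb E\,e(V)\le p\sigma$. $\blacksquare$

Average (13) over the labeling and over $k\in[K]$. A set of size $v$ is counted for at most $v$ values of $k$. Hence (16) gives
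$$L\le\sigma\left((t-1)p+\frac1K\sum_{v=2}^tv\,p^{1-v}\right). \tag{18}$$

If $K^{1/t}<2(t-1)$, then (8) already follows from $(D-K)L\ge\sigma\ge L$. Otherwise, take $p=2K^{-1/t}$. We have $p^{1-v}\le p^{1-t}$ and $\sum_{v=2}^tv\le2^t$. The bracket in (18) is therefore at most
$$2(t-1)K^{-1/t}+2K^{-1/t}=2tK^{-1/t}.$$
Together with $\sigma\le(D-K)L$, this proves (8). $\blacksquare$

### 5.2 Proof of Theorem 3(b)

Here (F1) is used for single servers only. Let $x=\lceil\sqrt K\,\rceil$, fix an $x$-subset $X$ of $[K]$, and put $Y=[N]\setminus X$. Let $\mathcal M$ be the family of key sets that meet $X$, and let $\mathcal C$ be the family of all others. For $j\in Y$ and $k\in X$, define
$$a_j=I(R_{\mathcal M};A_j\mid R_{\mathcal C}),\qquad c_{j,k}=I(R_{\mathcal S_k};A_j\mid R_{\mathcal C}).$$
These do not depend on the index, and $a_j\le s_j$ by (11).

**Lemma 6.** *For $j\in Y$, $k\in X$ and any index,*
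$$\sum_{k'\in X}c_{j,k'}\le(t-1)a_j, \tag{19}$$
$$\sum_{j'\in Y}(a_{j'}-c_{j',k})\le(t-1)\,I(R_{\mathcal M\setminus\mathcal S_k};A_Y\mid R_{\mathcal C},R_{\mathcal S_k}). \tag{20}$$

**Proof:** Order $\mathcal M$, and put
$$\alpha_S=I\big(R_S;A_j\mid R_{\mathcal C},(R_{S'})_{S'\in\mathcal M,\,S'<S}\big).$$
Then $a_j=\sum_{S\in\mathcal M}\alpha_S$. By the chain rule and (F2), $c_{j,k'}\le\sum_{S\ni k'}\alpha_S$. Now $\alpha_S=0$ unless $j\in S$, and in that case $|S\cap X|\le t-1$. This proves (19).

For (20), the chain rule gives
$$a_{j'}-c_{j',k}=I(R_{\mathcal M\setminus\mathcal S_k};A_{j'}\mid R_{\mathcal C},R_{\mathcal S_k}).$$
Expand these quantities, and the mutual information in (20), over the sets $S\in\mathcal M\setminus\mathcal S_k$ in one common order. The term of $S$ for $A_{j'}$ is zero unless $j'\in S$, and it is at most the term of $S$ for $A_Y$. Since $S$ meets $X$, we have $|S\cap Y|\le t-1$. This proves (20). $\blacksquare$

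Take index $k\in X$. The answers are independent given all keys, so $I(R_{\mathcal M};A_Y\mid R_{\mathcal C})\le\sum_{j\in Y}a_j$. By (F2) and (20),
$$
\begin{aligned}
I(R_{\mathcal S_k};A_Y)
&\le I(R_{\mathcal S_k};A_Y\mid R_{\mathcal C})\\
&=I(R_{\mathcal M};A_Y\mid R_{\mathcal C})-I(R_{\mathcal M\setminus\mathcal S_k};A_Y\mid R_{\mathcal C},R_{\mathcal S_k})\\
&\le\frac{t-2}{t-1}\sum_{j\in Y}a_j+\frac1{t-1}\sum_{j\in Y}c_{j,k}.
\end{aligned}
$$
Combining this with (11) and (12) gives
$$L\le\sum_{n\in X\setminus\{k\}}s_n+\frac{t-2}{t-1}\,\sigma+\frac1{t-1}\sum_{j\in Y}c_{j,k}.$$

Average over a uniform $x$-subset $X$ and a uniform $k\in X$. Each $n\in[K]$ lies in $X\setminus\{k\}$ with probability $(x-1)/K$. By (19), the last term has average at most $\sigma/x$. Therefore
$$L\le\sigma\left(\frac{x-1}K+\frac{t-2}{t-1}+\frac1x\right)\le(D-K)L\left(\frac{t-2}{t-1}+\frac2{\sqrt K}\right),$$
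which proves (9). $\blacksquare$

## 6 Graph-Replicated Randomness on Paths

We prove Theorem 4. The upper bound is [12, Theorem 1], which gives a scheme of cost $N$ on every graph, with keys on the edges.

For the lower bound, let servers $i$ and $i+1$ share $Z_i=(W_i,R_{\{i,i+1\}})$, and let $Z_N$ be empty. Define
$$u_1=0,\qquad u_i=I(W_{i-1};A_i\mid Z_i)\quad\text{for }2\le i\le N.$$
By (F1), these do not depend on the index. Since $N\ge3$, database privacy for index $1$ gives $u_N=0$.

Take index $i\in[N-1]$. By reliability,
$$L=I(W_i;A_{i+1:N})+I(W_i;A_{1:i}\mid A_{i+1:N}). \tag{21}$$

The variable $Z_{i+1}$ is independent of $W_i$. Given $Z_{i+1}$, the answers $A_{i+2:N}$ are independent of $(W_i,A_{i+1})$. Hence the first term of (21) is at most $I(W_i;A_{i+1:N}\mid Z_{i+1})=u_{i+1}$.

Given $Z_i$, the answers $A_{1:i}$ and $A_{i+1:N}$ are independent. Also, $Z_i$ is independent of $A_{1:i-1}$. Hence the second term of (21) is at most
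$$I(Z_i;A_{1:i})=I(Z_i;A_i\mid A_{1:i-1})\le H(A_i)-H(A_i\mid A_{1:i-1},Z_i).$$

For $i\ge2$, the variable $Z_i$ is independent of $(W_{i-1},A_{1:i-1})$. So (3) gives $I(W_{i-1};A_{1:i-1}\mid Z_i)=0$, and
$$H(A_i\mid A_{1:i-1},Z_i)\ge I(W_{i-1};A_i\mid A_{1:i-1},Z_i)=I(W_{i-1};A_{1:i}\mid Z_i)\ge u_i.$$
For $i=1$ the same lower bound is trivial. Thus
$$L\le H(A_i)+u_{i+1}-u_i\qquad\text{for all }i\in[N-1].$$
Summing over $i$ gives $\sum_{i<N}H(A_i)\ge(N-1)L$.

Finally, $D_{\rm PIR}(\mathbb P_N)=D_{\rm lin}(\mathbb P_N)=N/2$ by [10]. Corollary 2 then gives $N/2\le D_2(\mathbb P_N)\le N/2+\sqrt{2N}+2$, and the stated ratio follows. $\blacksquare$

## 7 Conclusion

We determined the order of the worst-case price of database privacy, relative to linearly decodable PIR, for every fixed replication factor $t$ of the common randomness and every fixed collusion level $T$. The price grows as the $t$th root of the PIR download for $t\le T+1$, and is bounded for $t\ge T+2$. Without collusion, its limit is exactly $\frac{t-1}{t-2}$ for $t\ge3$. On graphs without collusion, four copies of each key bring the SPIR download within $2$ of the optimal PIR download.

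Three questions remain open. First, our converses use unreplicated messages, or replicas that may collude. We do not know whether pairwise keys force an unbounded overhead on some family of connected graphs when $T=1$. Second, for $T\ge2$ and $t\ge T+2$, the constants in Corollary 1 do not match. Third, we do not know whether $D_{\rm lin}$ can be replaced by $D_{\rm PIR}$ in Theorem 1.
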